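# Online Allocation from a Single Correlated Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Online Resource Allocation and Online Generalized Load Balancing with $n$ requests and $m$ resources, when a random $p$-fraction of one historical trace is available in advance. For independent requests, Faw, Singla, and Wang obtain $(1\pm\epsilon)$-competitive algorithms once the budgets, or the optimal makespan, are of order $p^{-1}\epsilon^{-2}\log(m/\epsilon)$.

We remove the independence assumption. If the requests have a known dependency graph of degree less than $\tau$, then order $(\tau+1/p)\,\epsilon^{-2}\log(m/\epsilon)$ suffices, and this is tight up to the $\log(1/\epsilon)$ term. The costs of correlation and subsampling add rather than multiply, so the independent-case bound holds unchanged for every $\tau=O(1/p)$.

The same bound holds up to polylogarithmic factors when the graph is unknown and the algorithm is told only $\tau$.

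## 1 Introduction

In online allocation, $n$ requests arrive one at a time, and each must be served at once from $m$ shared resources. In *Online Resource Allocation*, the ways of serving a request carry values, and one maximizes total value within the resource budgets. In *Online Load Balancing*, every request must be served, and one minimizes the largest load on a resource, called the makespan.

Neither problem has a $(1\pm\epsilon)$-competitive algorithm on worst-case inputs. Both have one under random arrival order if the budgets, or the optimal makespan, are roughly $\epsilon^{-2}\log m$ [KRTV18, AD15, GM16]. When demand changes over time, early arrivals no longer predict late ones, and the algorithm must rely on historical data.

**(i) Independent requests.** Faw, Singla, and Wang [FSW26] introduced the $p$-Preview model. Requests are drawn independently from unknown distributions $\mathcal D_1,\dots,\mathcal D_n$, and the algorithm first sees one sample from each of a random $p$-fraction of them. The case $p=1$ is the single-sample prophet model, and point-mass distributions give the $p$-Sample model. Improving on [GSW25, GM26], they show that budgets of order $p^{-1}\epsilon^{-2}\log(m/\epsilon)$ suffice, prove an analogous bound for load balancing, and give nearly matching lower bounds.

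**(ii) Correlated requests.** In applications the samples form one trace, such as yesterday's traffic, and requests within a trace are dependent. Demand comes in bursts, and one customer generates several related requests. Such dependence does not prevent near-optimal allocation when the distribution is known, since loads still concentrate. It does obstruct learning: a coincidence within the trace can look like a lasting feature of the distribution.

> *Does one trace still suffice for near-optimal allocation when the requests are correlated, and how much larger must the budgets be?*

### 1.1 Main Results

We describe correlation by a dependency graph on $[n]$ whose closed neighborhoods have size at most $\tau$. Non-adjacent sets of requests are independent, and adjacent requests may be correlated arbitrarily. Our first theorem needs only an approximate form of this property (Definition 2.1). Let $\mathsf{Opt}$ be the expected hindsight fractional optimum, and let
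$$\kappa=\tau+1/p.$$
Throughout, $\epsilon\in(0,1/100]$, $\delta\in(0,1)$, and $C$ is a sufficiently large absolute constant.

**Theorem 1.1 (Known graph).** *Suppose the algorithm is given an $\epsilon$-approximate dependency graph.*

1. *For resource allocation with all budgets at least $C\kappa\epsilon^{-2}\log(m/\epsilon)$, there is an algorithm with expected value at least $(1-O(\epsilon))\mathsf{Opt}$.*
2. *For generalized load balancing with $\mathsf{Opt}\ge\kappa\epsilon^{-2}\log(2m/\delta)$, there is an algorithm whose makespan is at most $(1+O(\epsilon))\mathsf{Opt}$ with probability $1-\delta$.*

Taking $\tau=1$ recovers both main theorems of [FSW26] (their Theorems 1.1 and 1.2), and their bounds persist for all $\tau=O(1/p)$. If dependence is local in time, knowing the graph just means knowing a bound on its range. Hidden Markov models with uniform mixing time $k$ are covered with $\tau=O(k\log(1/\epsilon))$; see Appendix A.2.

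Our second theorem applies when we cannot tell which requests are related.

**Theorem 1.2 (Unknown graph).** *Suppose the requests have a dependency graph, and the algorithm knows only $\tau$. Then the two conclusions of Theorem 1.1 hold for budgets at least $C\kappa\epsilon^{-2}\log^8(mn/\epsilon)$ and for $\mathsf{Opt}\ge\kappa\epsilon^{-2}\log^8(2mn/\delta)$, respectively.*

Section 7 shows that order $\kappa\epsilon^{-2}\log m$ is necessary for both problems. We do not know whether the additional logarithms in Theorem 1.2 are needed.

**Pricing implications.** The resource allocation algorithm of Theorem 1.1 posts item prices that are fixed before the first arrival, and halts if a resource runs low. The pricing algorithm of [FSW26] uses only pricing queries but must be given an estimate of $\mathsf{Opt}$. Ours finds the price scale by reading an $O(\epsilon)$-fraction of its samples in full.

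### 1.2 Our Techniques

**Where independence is used.** The algorithm of [FSW26] runs a learner on the samples in random order. It serves request $t$ with the policy held just before sample $t$ was read. That policy is independent of sample $t$, which is therefore a fair test of it. This fails once the learner has read a neighbor of $t$.

The direct repairs are lossy. Cutting time into blocks and discarding gaps between them needs blocks of length $\tau/\epsilon$. Splitting the budget among $\tau$ color classes leads to the product $\tau/p$.

**Freezing policies.** We keep the idea from [FSW26] of reusing a learner's intermediate policies online. Each request has its policy frozen no later than the first time its neighborhood is probed. An auxiliary random deadline makes the freezing time exactly uniform. Over $n/\kappa$ probes, each neighborhood stays untouched with constant probability, so bounded importance weights restore a fair test.

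**Unbounded values.** We compare only consumptions between the sample and the online sequence. The value guarantee then follows from the fact that buyers maximize utility at the posted prices.

**Unknown graphs.** Here we cannot keep a policy away from the neighbors of a request. Instead we learn a *plan* for consumption over time, by averaging optimal solutions on sparse random subsets of the sample. These subsets have small connected components. An expansion over the components shows that some near-optimal allocation of the online requests matches the plan on every dyadic interval, up to square-root error. A deterministic rule then follows the plan.

### 1.3 Further Related Work

**Allocation from samples.** Learning a plan from a sample and tracking it appears in [BKMSW23] and, with exponential prices, in [GSW25]. Section 6 follows this outline. Recent single-sample regret bounds include [FJW26, XSGYJ26].

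**Correlated inputs.** Prophet inequalities for Markov random fields are studied in [CO21, LPS24, GGPS25], and the last of these also treats covering problems from a single sample. Their ratios grow with the strength of the correlation, whereas we seek ratio $1\pm\epsilon$. Dual descent handles ergodic inputs without samples [BLM23], but relies on approximate stationarity.

**Tools from learning.** We use Hedge [FS97] and Janson's coloring argument [Jan04]. Learners that may not use nearby vertices of a dependency graph appear in [ACN24], for data with identical marginals. Averaging over subsamples is bagging [Bre96], whose stability is studied in [SBW23]. Our use of Jensen's inequality for such averages follows Hoeffding's treatment of U-statistics [Hoe63].

## 2 Model and Preliminaries

A request $\gamma$ has a finite set of decisions $\theta$, each with consumption $a(\theta)\in[0,1]^m$. In resource allocation, each decision also has a value $v(\theta)\ge0$, and there is a null decision with zero value and consumption. Scaling coordinate $j$ by $B/B_j$, where $B=\min_jB_j$, makes all budgets equal to $B$. In load balancing there are no values, and there need not be a null decision.

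Let $\mathcal P$ be a distribution on sequences $(\gamma_1,\dots,\gamma_n)$, with marginals $\mathcal D_t$. For a graph $G$ on $[n]$, let $N[t]$ consist of $t$ and its neighbors, and let $N[A]=\bigcup_{t\in A}N[t]$. We always assume $|N[t]|\le\tau$.

**Definition 2.1 (Dependency graph).** $G$ is a *dependency graph* for $\mathcal P$ if $(\gamma_t)_{t\in A}$ is independent of $(\gamma_t)_{t\notin N[A]}$ for every $A\subseteq[n]$. It is an *$\epsilon$-approximate dependency graph* if, for every $t$, the conditional law of $\gamma_t$ given $(\gamma_u)_{u\notin N[t]}$ almost surely lies between the measures $(1-\epsilon)\mathcal D_t$ and $(1+\epsilon)\mathcal D_t$.

The first property implies the second.

**Definition 2.2 (Correlated $p$-Preview).** Two sequences $\tilde\gamma,\gamma$ are drawn independently from an unknown $\mathcal P$. The algorithm sees $(t,\tilde\gamma_t)$ for $t$ in a uniformly random set $S$ of size $pn$. Then $\gamma_1,\dots,\gamma_n$ arrive in order.

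We assume $\mathsf{Opt}<\infty$. An *ex-ante rule* makes a randomized decision for each $t$ based on $\gamma_t$ alone. We write $o_t$ and $v_t^*$ for its expected consumption and value. Conditioning the hindsight optimum on $\gamma_t$ gives such a rule, with two consequences.

- In load balancing, some rule has $\sum_to_t\le\mathsf{Opt}\cdot\mathbf 1$.
- In resource allocation, some rule has $\sum_to_t\le B\mathbf 1$ and $\sum_tv_t^*=\mathsf{Opt}$. Let $\overline{\mathsf{Opt}}\ge\mathsf{Opt}$ be the supremum of $\sum_tv_t^*$ over rules with $\sum_to_t\le B\mathbf 1$.

Resource allocation is trivial if $n\le B$, and every makespan is at most $n$. We therefore assume that $n$ exceeds the budget, or the additive error claimed for the makespan.

## 3 Online-History Independence via Frozen Policies

In Sections 3–5, $G$ is a known $\epsilon$-approximate dependency graph. Put $s=\lfloor n/\kappa\rfloor$ and $K=n/s\in[\kappa,2\kappa]$.

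**(1) Offline probing.** Draw independent uniform indices $J_1,\dots,J_s\in[n]$. Since $s\le pn$, this can be done inside $S$: draw $s$ independent uniform labels, and map the distinct labels into $S$ by a uniformly random injection.

Let $\mathcal F_i$ be generated by $(J_k,\tilde\gamma_{J_k})_{k\le i}$. At step $i$, a learner chooses *policy $i$*, an $\mathcal F_{i-1}$-measurable map from requests to decisions, and then reads $\tilde\gamma_{J_i}$. Define
$$h_t=\frac{|N[t]|}{n}<\frac1s,\qquad d_t=\min\{i:J_i\in N[t]\},\qquad \omega_{t,i}=\frac{\mathbf 1[d_t\ge i]}{(1-h_t)^{i-1}},$$
with $\min\emptyset=\infty$. The learner gives probe $i$ the weight $\omega_{J_i,i}$. For $i\le s$ we have $\omega_{t,i}\le e$.

**(2) Online allocation.** For $1\le i\le s+1$, let
$$\mu_{t,i}=\frac{1-(i-1)/s}{(1-h_t)^{i-1}}.$$
This sequence decreases from $1$ to $0$, because $\frac{s-i}{s-i+1}\le1-h_t$. Draw independent deadlines $U_t\in[s]$ with $\Pr[U_t\ge i]=\mu_{t,i}$. Serve request $t$ with policy
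$$r_t=\min(d_t,U_t).$$

We now compare the two phases. Let $\pi_{t,i}=\Pr[r_t=i\mid\mathcal F_s]$. Call a family $f=(f_i(t,\gamma))_{i\le s}$ *predictable* if each function $f_i$ is determined by $\mathcal F_{i-1}$. Write $\mathcal D_tf_i=\int f_i(t,\gamma)\,d\mathcal D_t(\gamma)$, and set
$$\mathsf{Sam}(f)=K\sum_i\omega_{J_i,i}f_i(J_i,\tilde\gamma_{J_i}),\qquad
\mathsf{Onl}(f)=\sum_{i,t}\pi_{t,i}\mathcal D_tf_i,\qquad
\mathsf{Mean}(f)=\frac1s\sum_{i,t}\omega_{t,i}\mathcal D_tf_i.$$
The learner observes $\mathsf{Sam}(f)$. The quantity $\mathsf{Onl}(f)$ is the expectation of the online total $\sum_tf_{r_t}(t,\gamma_t)$ given $\mathcal F_s$.

**Lemma 3.1.** *Let $\eta\in(0,1/2]$ and $x>0$.*

1. *Expectation. For bounded predictable $f\ge0$, we have $\mathbb E\,\mathsf{Onl}(f)=\mathbb E\,\mathsf{Mean}(f)$ and $\mathbb E\,\mathsf{Sam}(f)\le(1+\epsilon)\mathbb E\,\mathsf{Mean}(f)$.*
2. *Deviation. For predictable $f$ with values in $[0,1]$, with probability at least $1-4e^{-\eta x/4K}$,*
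$$|\mathsf{Onl}(f)-\mathsf{Mean}(f)|\le\eta\,\mathsf{Mean}(f)+x,\qquad|\mathsf{Sam}(f)-\mathsf{Mean}(f)|\le2(\eta+\epsilon)\mathsf{Mean}(f)+x.$$
3. *Fixed quantities. For fixed $c_t\in[0,1]$, let $Z_i=\sum_t\omega_{t,i}c_t$. With probability at least $1-2e^{-\eta x/4K}$, every $i\le s$ satisfies $|Z_i-Z_1|\le2\eta Z_1+2x$.*

*Proof.* By the definition of $r_t$,
$$\pi_{t,i}=\mathbf 1[d_t\ge i](\mu_{t,i}-\mu_{t,i+1})+\mathbf 1[d_t=i]\mu_{t,i+1}.$$
Also $\mu_{t,i}-(1-h_t)\mu_{t,i+1}=s^{-1}(1-h_t)^{1-i}$. Hence $\mathbb E[\pi_{t,i}\mid\mathcal F_{i-1}]=\omega_{t,i}/s$ and $\mu_{t,i}-\mu_{t,i+1}\le e/s$. At most $\tau$ indices have $d_t=i$, so $\sum_t\pi_{t,i}\le eK+\tau\le4K$.

Thus the $i$th term of $\mathsf{Mean}(f)$ is the conditional mean of the $i$th term of $\mathsf{Onl}(f)$. If $d_t\ge i$, all earlier probes lie outside $N[t]$, so the law of $\tilde\gamma_t$ given $\mathcal F_{i-1}$ is within a factor $1\pm\epsilon$ of $\mathcal D_t$. Averaging over $J_i$, the conditional mean of the $i$th term of $\mathsf{Sam}(f)$ is within this factor of the $i$th term of $\mathsf{Mean}(f)$. This proves Property 1. For $f\le1$ all terms are at most $4K$, so Lemma A.1 gives Property 2.

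For Property 3 and $i<s$, let $X_i=\sum_t\mathbf 1[d_t=i]c_t(1-h_t)^{-i}\in[0,e\tau]$. Its conditional mean is
$$\bar X_i=\sum_t\omega_{t,i}c_t\frac{h_t}{1-h_t}\le\frac{Z_i}{s-1},$$
and $Z_{i+1}-Z_i=\bar X_i-X_i$. With the stated probability, Lemma A.1 gives $|Z_i-Z_1|\le\eta\max_{k\le s}Z_k+x$ for all $i\le s$. This implies $\max_{k\le s}Z_k\le2(Z_1+x)$, and the claim follows. ∎

## 4 Applications to Resource Allocation

**Theorem 4.1.** *If $B\ge C\kappa\epsilon^{-2}\log(m/\epsilon)$, then Algorithm 1 has expected value at least $(1-O(\epsilon))\overline{\mathsf{Opt}}$.*

At prices $\lambda$, a request takes a decision maximizing $v(\theta)-\langle\lambda,a(\theta)\rangle$. It takes the null decision if the maximum is zero, and otherwise breaks ties by a fixed rule. Write $a(\gamma,\lambda)$ and $v(\gamma,\lambda)$ for the resulting consumption and value.

To find the scale of the prices, define
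$$\phi_\rho(\gamma)=\max\{\|a(\theta)\|_\infty:\ v(\theta)>\rho\|a(\theta)\|_\infty\},\qquad\max\emptyset=0.$$
As a function of $\rho\ge0$, this is nonincreasing, right-continuous, and eventually zero.

> **Algorithm 1.** Let $s_0=\lceil\epsilon s\rceil\le2\epsilon s$ and $B'=(1-27\epsilon)B$.
>
> 1. Policies $1,\dots,s_0$ always take the null decision. After step $s_0$, set
> $$\hat F(\rho)=\frac n{s_0}\sum_{i\le s_0}\omega_{J_i,i}\phi_\rho(\tilde\gamma_{J_i}),\qquad\hat\rho=\min\{\rho\ge0:\hat F(\rho)\le\epsilon B\},\qquad P=\frac{m\hat\rho}{\epsilon}.$$
> 2. For $i>s_0$, run Hedge (Lemma A.2, with $R=4K$) to obtain distributions $y_i$ on $\{0,\dots,m\}$. Each $j\ge1$ has initial weight $(\epsilon/m)^2$. Policy $i$ posts the prices $\lambda_{i,j}=Py_{i,j}$. The gains are $z_{i,0}=0$ and $z_{i,j}=K\omega_{J_i,i}\,a_j(\tilde\gamma_{J_i},\lambda_i)-B'/s$.
> 3. Online, serve request $t$ with policy $r_t$. Halt if some resource has less than one unit left.

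### 4.1 Proof of Theorem 4.1

Let $F(\rho)=\sum_t\mathcal D_t\phi_\rho$. Let $\rho^-$ and $\rho^+$ be the least $\rho\ge0$ with $F(\rho)\le2\epsilon B$ and $F(\rho)\le\epsilon B/2$, respectively. Define $\mathcal E=\{\rho^-\le\hat\rho\le\rho^+\}$.

Fix an ex-ante rule with $\sum_to_t\le(1-34\epsilon)B\mathbf 1$ and $V^*:=\sum_tv_t^*\ge(1-35\epsilon)\overline{\mathsf{Opt}}$. For $i>s_0$ and $j\in[m]$, define
$$f_i^j=a_j(\gamma,\lambda_i),\qquad f_i^0=\langle y_i,a(\gamma,\lambda_i)\rangle,\qquad g_i=\langle y_i,o_t\rangle.$$
The inner products omit coordinate $0$, and all these functions are zero for $i\le s_0$. Finally, let
$$M=\max_{j\in[m]}\mathsf{Onl}(f^j),\qquad\mathsf{Good}=\mathcal E\cap\{M\le(1-5\epsilon)B\}.$$
We use three lemmas, proved in the next subsections. They show that the price scale is adequate, that the expected loads fit, and that the payments cover the cost of the ex-ante rule at the same prices.

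**Lemma 4.2.** *$\Pr[\mathcal E]\ge1-\epsilon$. On $\mathcal E$ we have $P\le P^+:=2m\overline{\mathsf{Opt}}/(\epsilon^2B)$.*

**Lemma 4.3.** *$\Pr[\mathcal E\setminus\mathsf{Good}]\le\epsilon$ and $\mathbb E[M\mathbf 1_{\mathcal E\setminus\mathsf{Good}}]\le(\epsilon/m)^3B$.*

**Lemma 4.4.** *$\mathbb E[\mathbf 1_{\mathcal E}P(\mathsf{Onl}(f^0)-\mathsf{Onl}(g))]\ge-3\epsilon\overline{\mathsf{Opt}}$.*

**The effect of halting.** Let $V$ be the expected online value given $\mathcal F_s$, if we ignore the halting rule. Condition on a history in $\mathsf{Good}$ and on any one pair $(\gamma_u,U_u)$. By Lemma A.3, with probability at least $1-me^{-\epsilon^2B/\tau}\ge1-\epsilon$, every total load is at most
$$(1+\epsilon)^2(1-5\epsilon)B+\tau+\epsilon B\le B-1.$$
Request $u$ is then served. The conditioning determines its value, so summing over $u$ gives $\mathbb E[\mathsf{Alg}]\ge(1-\epsilon)\mathbb E[V\mathbf 1_{\mathsf{Good}}]$.

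**Combining the bounds.** A utility-maximizing decision has at least the utility of the ex-ante rule's decision. Therefore
$$\mathcal D_tv(\cdot,\lambda_i)\ge v_t^*+\langle\lambda_i,\mathcal D_ta(\cdot,\lambda_i)-o_t\rangle.$$
Summing with weights $\pi_{t,i}$ yields $V\ge V_0+P(\mathsf{Onl}(f^0)-\mathsf{Onl}(g))$, where $V_0=\sum_tv_t^*\sum_{i>s_0}\pi_{t,i}$.

We have $V_0\le V^*$, $\mathbb E\pi_{t,i}=1/s$, and $\Pr[\mathsf{Good}]\ge1-2\epsilon$. Hence $\mathbb E[V_0\mathbf 1_{\mathsf{Good}}]\ge(1-4\epsilon)V^*$. Since $\mathsf{Onl}(f^0)\le mM$ and $\mathsf{Onl}(g)\ge0$,
$$\mathbb E[V\mathbf 1_{\mathsf{Good}}]\ge(1-4\epsilon)V^*-3\epsilon\overline{\mathsf{Opt}}-P^+m\,\mathbb E[M\mathbf 1_{\mathcal E\setminus\mathsf{Good}}]\ge(1-O(\epsilon))\overline{\mathsf{Opt}}.\qquad∎$$

### 4.2 The Price Scale: Proof of Lemma 4.2

Fix $\rho$, and take $\eta=1/100$ and $x=\epsilon^2B/100$ in Lemma 3.1. Apply Property 2 to $f_i=\phi_\rho\mathbf 1[i\le s_0]$ and Property 3 to $c_t=\mathcal D_t\phi_\rho$. Here $\hat F(\rho)=(s/s_0)\mathsf{Sam}(f)$, while $(s/s_0)\mathsf{Mean}(f)$ is the average of $Z_1,\dots,Z_{s_0}$. As $s/s_0\le1/\epsilon$, with probability at least $1-\epsilon/2$,
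$$|\hat F(\rho)-F(\rho)|\le(F(\rho)+\epsilon B)/10.$$
Taking $\rho=\rho^+$ gives $\Pr[\hat\rho>\rho^+]\le\epsilon/2$. For each $\rho<\rho^-$ it gives $\Pr[\hat\rho\le\rho]\le\epsilon/2$, and letting $\rho\uparrow\rho^-$ proves the first claim.

For $\rho<\rho^+$, consider the rule that takes a decision attaining $\phi_\rho$ with probability $\min(1,B/F(\rho))$. It is ex-ante feasible and has value at least $\rho\min(F(\rho),B)\ge\rho\epsilon B/2$. Thus $\rho^+\le2\overline{\mathsf{Opt}}/(\epsilon B)$. ∎

### 4.3 The Loads: Proof of Lemma 4.3

Put $Y=\frac1s\sum_{i>s_0}\sum_{j\ge1}y_{i,j}\in[0,1]$ and $\Psi=(1+\epsilon)\mathsf{Sam}(f^0)-(1-\epsilon)B'Y$. Then $\sum_i\langle y_i,z_i+\epsilon|z_i|\rangle\le\Psi$. Lemma A.2, applied to coordinate $j\ge1$ and to coordinate $0$, gives
$$\mathsf{Sam}(f^j)\le B'+\Psi+\epsilon B,\qquad\Psi\ge-8K\epsilon/m.\tag{1}$$

We claim that every chosen decision satisfies
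$$\langle y_i,a\rangle\le\phi_{\hat\rho}(\gamma)+(\epsilon/m)\|a\|_1.$$
This is clear for the null decision and when $v>\hat\rho\|a\|_\infty$. Otherwise $P\langle y_i,a\rangle<v\le\hat\rho\|a\|_\infty$, so $\hat\rho>0$ and we may divide by $P$.

Let $\hat M=\max_{j\ge1}\mathsf{Sam}(f^j)$. On $\mathcal E$, the claim gives $\mathsf{Sam}(f^0)\le\mathsf{Sam}(\phi_{\rho^-})+\epsilon\hat M$.

Fix $x\ge\epsilon B$ and take $\eta=\epsilon$. Apply Property 2 to $f^1,\dots,f^m$ and $\phi_{\rho^-}$, and Property 3 to $c_t=\mathcal D_t\phi_{\rho^-}$. The total failure probability is at most $10me^{-\epsilon x/4K}$. Outside this failure event, $\mathsf{Mean}(\phi_{\rho^-})\le5x$ and $\mathsf{Sam}(\phi_{\rho^-})\le7x$. On $\mathcal E$, (1) then gives $(1-2\epsilon)\hat M\le B'+9x$, so $\hat M\le B'+13x$ and
$$M\le\frac{1+\epsilon}{1-4\epsilon}(\hat M+x)+x\le B'+22x.$$
Setting $x=\epsilon B$ proves the probability bound. Integrating over $x\ge\epsilon B$ gives
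$$\mathbb E[M\mathbf 1_{\mathcal E\setminus\mathsf{Good}}]\le10me^{-\epsilon^2B/4K}(B+88K/\epsilon)\le(\epsilon/m)^3B.\qquad∎$$

### 4.4 The Payments: Proof of Lemma 4.4

The variable $\mathbf 1_{\mathcal E}P$ is bounded and $\mathcal F_{s_0}$-measurable. So Property 1 applies to $\mathbf 1_{\mathcal E}Pf^0$ and $\mathbf 1_{\mathcal E}Pg$. With the second inequality in (1), it gives
$$\mathbb E[\mathbf 1_{\mathcal E}P\,\mathsf{Onl}(f^0)]\ge(1-3\epsilon)B'\,\mathbb E[\mathbf 1_{\mathcal E}PY]-8P^+K\epsilon/m.$$

Let $Z^*=\max_{i\le s,\,j}\sum_t\omega_{t,i}o_{t,j}$, so that $\mathsf{Mean}(g)\le YZ^*$. By Property 3, except with probability $2me^{-\epsilon x/4K}$,
$$Z^*\le(1-3\epsilon)B'+2(x-\epsilon B).$$
Integration gives $\mathbb E(Z^*-(1-3\epsilon)B')^+\le(\epsilon/m)^3B$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}P\,\mathsf{Onl}(g)]\le(1-3\epsilon)B'\,\mathbb E[\mathbf 1_{\mathcal E}PY]+P^+(\epsilon/m)^3B.$$
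Subtract the two bounds. The error terms are at most $\epsilon\overline{\mathsf{Opt}}$ and $2\epsilon\overline{\mathsf{Opt}}$. ∎

## 5 Applications to Load Balancing

For load balancing, no scale estimate is needed.

**Theorem 5.1.** *There is an algorithm whose makespan is at most $(1+O(\epsilon))\mathsf{Opt}+O(\kappa\epsilon^{-1}\log(2m/\delta))$ with probability $1-\delta$.*

*Proof.* Run Hedge on $[m]$ from the uniform distribution, with $R=4K$. Policy $i$ takes a decision minimizing $\langle y_i,a(\theta)\rangle$. Let $f_i^j$ be its load on resource $j$, and let $f_i^0=\sum_jy_{i,j}f_i^j$. The gains are $z_{i,j}=K\omega_{J_i,i}f_i^j(\tilde\gamma_{J_i})$. Online, request $t$ uses policy $r_t$.

Take $\eta=\epsilon$ and $x=4K\epsilon^{-1}\log(20m/\delta)$. Fix an ex-ante rule with $\sum_to_t\le\mathsf{Opt}\cdot\mathbf 1$. With probability $1-\delta$, Property 2 holds for $f^0,\dots,f^m$, Property 3 holds for each sequence $(o_{t,j})_t$, and the bound of Lemma A.3 holds for each online load.

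Since $\mathcal D_tf_i^0\le\langle y_i,o_t\rangle$, Property 3 gives $\mathsf{Mean}(f^0)\le(1+2\epsilon)\mathsf{Opt}+2x$. Hedge gives $\mathsf{Sam}(f^j)\le(1+\epsilon)\mathsf{Sam}(f^0)+x$. Property 2 for $f^0$ and $f^j$ now yields $\mathsf{Onl}(f^j)\le(1+O(\epsilon))\mathsf{Opt}+O(x)$. Finally, by Lemma A.3, the load on $j$ is at most $(1+\epsilon)^2\mathsf{Onl}(f^j)+\tau+x$. ∎

Theorems 4.1 and 5.1 together prove Theorem 1.1.

## 6 Unknown Dependency Graphs

Now $G$ is an exact dependency graph, and it appears only in the analysis. Put $\ell=\log(4mn/\delta)$, taking $\delta=\epsilon/n$ for resource allocation. It is enough to bound failure probabilities by $O(\delta)$.

We first pass to independent sampling. Draw $k\sim\mathrm{Bin}(n,p/4)$ and keep a random $k$-subset of $S$. This is possible except with probability $e^{-pn/2}\le\delta$. We count that exception as a failure, and in the analysis we imagine the missing samples supplied. After renaming $p/4$ as $p$, which changes $\kappa$ by a constant factor, $S$ contains each index independently with probability $p$.

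We also pad $n$ to a power of two with empty requests. For vectors $c_t$ and an interval $I$, write $c_j(I)=\sum_{t\in I}c_{t,j}$.

**The plan.** Let
$$\tau'=2p\tau+\ell,\qquad\alpha=\frac1{20\tau'},\qquad q=p\alpha,$$
so that $1/q=O(\kappa\ell)$. A *bag* $T$ keeps each element of $S$ independently with probability $\alpha$. We write $\mathbb E_T$ for the average over the bag alone.

Let $\mathrm{LP}(T)$ be an optimal fractional allocation of the samples in $T$, selected by a fixed measurable rule. It minimizes the makespan, or maximizes value with budgets $q(1-\epsilon)B$. Let $a_t(T)$ be the consumption of $t$ in $\mathrm{LP}(T\cup\{t\})$. The *plan* is
$$c_t=\frac{\mathbf 1[t\in S]}p\,\mathbb E_Ta_t(T),\qquad\text{so that}\qquad\sum_tc_t=\frac1q\,\mathbb E_T\sum_{t\in T}a_t(T).\tag{2}$$

**The witness.** For any $t\in[n]$, take the connected component of $t$ in $G[T\cup\{t\}]$. Replace the samples on this component by the online requests, and solve the LP on $T\cup\{t\}$ again. This gives a fractional decision for $\gamma_t$, with consumption $\hat a_t(T)$.

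The *witness* averages this decision over $T$. Let $b_t=\mathbb E_T\hat a_t(T)$ be its consumption and $\beta_t$ its value. The algorithm cannot compute the witness, but it will compete with it.

**Lemma 6.1.** *Conditioned on any one request $\gamma_u$, with probability $1-O(\delta)$, all resources $j$ and dyadic intervals $I$ satisfy*
$$\big|\sqrt{b_j(I)}-\sqrt{c_j(I)}\big|=O(\sqrt\kappa\,\ell).$$

**Lemma 6.2.** *In resource allocation, $\sum_tc_t\le(1-\epsilon)B\mathbf 1$ and $\mathbb E\sum_t\beta_t\ge(1-O(\epsilon))\mathsf{Opt}$. In load balancing, with probability $1-O(\delta)$, we have $\max_jc_j([n])\le(1+O(\epsilon))\mathsf{Opt}+O(\kappa\ell^2/\epsilon)$.*

**Following the plan.** For a parameter $\Delta\ge1/p$, put
$$\Lambda=\Delta+\max_jc_j([n]),\qquad\sigma=\sqrt{6\Delta\Lambda},\qquad H=\log_2n+2,\qquad\zeta=\frac1{4H^2\sigma}.$$
Given consumptions $a_1,a_2,\ldots\in[0,1]^m$, let $W_{t,j}=\exp\big(\zeta\sum_{k\le t}(a_{k,j}-c_{k,j})\big)$. The *charge* for consuming $a$ at time $t$ is
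$$\mathrm{ch}_t(a)=\sum_j\Big[HW_{t-1,j}\big(e^{\zeta(a_j-c_{t,j})}-1\big)-\zeta(a_j-c_{t,j})\sum_{(l,r]\ni t}W_{l,j}\Big].$$
The inner sum runs over the $H-1$ dyadic intervals containing $t$. The charge depends only on the plan and on past decisions. It is an exponential price, adjusted by the recent change in that price at every time scale.

**Lemma 6.3.** *Let $\nu_t$ be any distributions on $[0,1]^m$ whose means $b_t$ satisfy $|\sqrt{b_j(I)}-\sqrt{c_j(I)}|\le\sqrt\Delta$ for all $j$ and dyadic $I$. Then every sequence $(a_t)$ satisfies*
$$\sum_t\big(\mathrm{ch}_t(a_t)-\mathbb E_{a\sim\nu_t}\mathrm{ch}_t(a)\big)\ge\sum_j(W_{n,j}-2).$$

Lemma 6.3 is deterministic, so it applies even though the witness depends on future requests.

### 6.1 Proof of Theorem 1.2

Let $\Delta$ be a sufficiently large constant multiple of $\kappa\ell^2$. Then $\ell/\zeta=O(\ell^4\sqrt{\kappa\Lambda})$.

**Load balancing.** Always take a decision of minimum charge. Let $\nu_t$ be the witness's distribution over consumptions. Every term on the left of Lemma 6.3 is nonpositive, so $W_{n,j}\le2m$ on the event of Lemma 6.1. The makespan is therefore at most
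$$\Lambda+O(\ell^4\sqrt{\kappa\Lambda})\le(1+\epsilon)\Lambda+O(\kappa\ell^8/\epsilon).$$
Lemma 6.2 completes this case.

**Resource allocation.** Let $\bar v_t$ be the largest value of a decision of $\gamma_t$. Let $\hat v$ be the largest value among the revealed samples, or zero if there are none. Call $t$ *heavy* if $\bar v_t>\hat v$, and *light* otherwise.

A heavy request receives its most valuable decision, and is recorded as $a_t=0$ when computing $W$. A light request receives a decision maximizing
$$\frac m{\epsilon\hat v}\,v(\theta)-\mathrm{ch}_t(a(\theta)),$$
where the first term is zero if $\hat v=0$. Any decision that would exceed a budget is replaced by the null decision. We analyze the run without replacements and show that, with high probability, none is needed.

We first bound the number of heavy requests. Let $x_0$ be the least $x\ge0$ with $\sum_t\Pr[\bar v_t>x]\le C'\kappa\ell$, for a large constant $C'$. If $x_0>0$, then $\sum_t\Pr[\bar v_t\ge x_0]\ge C'\kappa\ell$. Apply Lemma A.4(a,c) to $\tau$ color classes of $G$. With probability $1-\delta$, at least $\kappa\ell$ entries of $\tilde\gamma$ have a value of at least $x_0$, and $S$ misses them all with probability at most $\delta$. So $\hat v\ge x_0$ with probability $1-2\delta$. By Lemma A.3, there are $O(\kappa\ell)$ heavy requests with probability $1-O(\delta)$, even conditioned on any one $\gamma_u$.

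Let $\mathcal G$ be the event that this bound holds, that the conclusion of Lemma 6.1 holds, and that the reduction to independent sampling succeeds. Set the witness's consumption to zero on heavy requests. On $\mathcal G$, this changes each $\sqrt{b_j(I)}$ by $O(\sqrt{\kappa\ell})$, so Lemma 6.3 applies. Writing $v_t$ for the value we collect, our choice of decisions gives
$$\frac m{\epsilon\hat v}\sum_{t\text{ light}}(v_t-\beta_t)\ge\sum_j(W_{n,j}-2).$$

The left side is at most $mn/\epsilon$. Hence every load, including the heavy requests, is at most
$$(1-\epsilon)B+O(\ell^4\sqrt{\kappa B})+O(\kappa\ell)\le B.$$
The right side is at least $-2m$, and $v_t\ge\beta_t$ for heavy $t$. So $\mathsf{Alg}\ge\sum_t\beta_t-2\epsilon\hat v$ on $\mathcal G$. Consequently,
$$\mathbb E[\mathsf{Alg}]\ge\mathbb E\sum_t\beta_t-\sum_t\mathbb E[\bar v_t\mathbf 1_{\mathcal G^c}]-2\epsilon\,\mathbb E\hat v.$$
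Any single decision is feasible, so $\mathbb E\bar v_t$ and $\mathbb E\hat v$ are at most $\mathsf{Opt}$. Also $\Pr[\mathcal G^c\mid\gamma_t]=O(\epsilon/n)$. Lemma 6.2 completes the proof. ∎

The average in (2) need not be computed exactly. Polynomially many bags estimate each $c_{t,j}$ within $1/n$, which changes each $\sqrt{c_j(I)}$ by at most $1$.

### 6.2 The Witness Matches the Plan: Proof of Lemma 6.1

Call a pair $(X,\mu)$ of nonnegative random variables *$R$-concentrated* if
$$\mathbb E\exp\Big(\frac{\eta(X-\mu)-\eta^2\mu}R\Big)\le e\qquad\text{for all }\eta\in[-1,1].$$
Lemma A.4 shows that this property survives averaging and keeps $\sqrt X$ close to $\sqrt\mu$. Fix $I$ and $j$, and let $b'_t=\mathbf 1[t\in S]\,b_t/p$.

**Comparing $c$ with $b'$.** By Lemma A.1, with probability $1-\delta$ we have $|N[t]\cap S|\le\tau'$ for all $t$. Fix such an $S$. Call a nonempty connected set $A\subseteq S$ *free* if $N[A]\cap T=\emptyset$, and put
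$$w_A=\frac1\alpha\Big(\frac\alpha{1-\alpha}\Big)^{|A|}.$$
A bag containing $t$ decomposes uniquely into the component $A$ of $t$ and a bag for which $A$ is free. Comparing their probabilities shows that, for $t\in S$ and every function $\Phi$,
$$\mathbb E_T\Phi(T\cup\{t\})=\mathbb E_T\sum_{\text{free }A\ni t}w_A\,\Phi(T\cup A).\tag{3}$$

For a sequence $\gamma'$, solve the LP on $T\cup A$ using $\tilde\gamma$ on $T$ and $\gamma'$ on $A$. Let $L_A(\gamma')\in[0,|A|]$ be the consumption of resource $j$ by $A\cap I$ in this solution. Set
$$X_T(\gamma')=\sum_{\text{free }A}w_AL_A(\gamma'),$$
and let $\mu_T$ be its mean over a fresh $\gamma'\sim\mathcal P$. By (3),
$$\mathbb E_TX_T(\tilde\gamma)=p\,c_j(I),\qquad\mathbb E_TX_T(\gamma)=p\,b'_j(I),\qquad\mathbb E_T\mu_T\le n.$$
Free sets lie outside $N[T]$. Thus, given $T$ and the samples on $T$, both $X_T(\tilde\gamma)$ and $X_T(\gamma)$ have the law of $X_T(\gamma')$.

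A vertex lies in at most $(4\tau')^{k-1}$ connected subsets of $S$ of size $k$. Indeed, a rooted spanning tree has at most $4^{k-1}$ shapes and at most $\tau'$ choices for each edge. So a connected set of size $k$ meets or is adjacent to at most $k\tau'(4\tau')^{k-1}$ such sets, including itself. Greedy coloring splits the size-$k$ terms of $X_T(\gamma')$ into at most that many classes of independent variables, each bounded by $kw_A$. Summed over all classes, these bounds total at most
$$\frac{\tau'}{1-\alpha}\sum_{k\ge1}k^2\Big(\frac{4\tau'\alpha}{1-\alpha}\Big)^{k-1}\le\frac{20\tau'}{19}\sum_{k\ge1}k^24^{1-k}\le4\tau'.$$
By Lemma A.4(a), both $(X_T(\tilde\gamma),\mu_T)$ and $(X_T(\gamma),\mu_T)$ are $4\tau'$-concentrated, with $1$ in place of $e$.

The same count shows that the terms with $A\cap N[u]\ne\emptyset$ total at most $4\tau'$. The other terms are jointly independent of $\gamma_u$. So conditioning on $\gamma_u$ increases the bound on the exponential moment by a factor of at most $e$.

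Now average over $T$ using Lemma A.4(b), and apply Lemma A.4(c) to both pairs. They have the same second coordinate $\mathbb E_T\mu_T$. Except with probability $O(\delta/(mn))$,
$$\big|\sqrt{c_j(I)}-\sqrt{b'_j(I)}\big|=O\big(\sqrt{\tau'\ell/p}\big)=O(\sqrt\kappa\,\ell).$$

**Comparing $b'$ with $b$.** Now fix both sequences and let $S$ be random. Generate the bag in two stages: $S'$ keeps each element of $S$ with probability $1/2$, and $T$ keeps each element of $S'$ with probability $2\alpha$. Let $g_t=\mathbb E[\hat a_{t,j}(T)\mid S']$, which depends only on $S'\setminus\{t\}$.

Given $S'$, the indicators $\mathbf 1[t\in S]$ for $t\notin S'$ are independent, with mean $\frac{p/2}{1-p/2}$. Therefore
$$X=\frac2p\sum_{t\in I\cap(S\setminus S')}g_t,\qquad\mu=\frac1{1-p/2}\sum_{t\in I\setminus S'}g_t$$
form a $(2/p)$-concentrated pair. Averaging over $S'$ given $S$, we obtain
$$\mathbb E[X\mid S]=b'_j(I),\qquad b_j(I)=\frac p2\,b'_j(I)+\Big(1-\frac p2\Big)\mathbb E[\mu\mid S].$$
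Thus $b_j(I)$ lies between the two averaged variables. By Lemma A.4(b,c), $|\sqrt{b_j(I)}-\sqrt{b'_j(I)}|=O(\sqrt{\ell/p})$, except with probability $\delta/(mn)$. A union bound over $I$ and $j$ proves the lemma. ∎

### 6.3 The Quality of the Plan: Proof of Lemma 6.2

Apply an ex-ante rule with $\sum_to_t\le D\mathbf 1$ fractionally to the whole sequence $\tilde\gamma$. By Lemma A.3, with probability $1-\delta$ all its loads are at most
$$D'=(1+\epsilon)^2D+O(\tau\ell/\epsilon),$$
even conditioned on one sample $\tilde\gamma_u$.

For load balancing, take $D=\mathsf{Opt}$. By Lemma A.1, with probability $1-\delta$ the loads restricted to $S$ are at most $D''=(1+\epsilon)pD'+\ell/\epsilon$. Integrating the same tail bound over the bag, the expected makespan of the restriction to $T$ is at most $(1+\epsilon)\alpha D''+O(\ell/\epsilon)$. The solution $\mathrm{LP}(T)$ is no worse. Dividing by $q$ and using (2) proves the claim.

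For resource allocation, (2) gives the bound on $\sum_tc_t$. Replacing the samples on a component by online requests preserves the distribution of the LP instance. Hence $\mathbb E\sum_t\beta_t$ is $1/q$ times the expected value of $\mathrm{LP}(T)$.

Take a rule with $D=(1-6\epsilon)B$ and value $(1-6\epsilon)\mathsf{Opt}$. Unconditionally, $T$ contains each index independently with probability $q$. Given $\tilde\gamma_u$ and $u\in T$, with probability $1-2\delta$ the rule's loads on $T$ are at most
$$(1+\epsilon)qD'+O(\ell/\epsilon)\le q(1-\epsilon)B.$$
Use the rule whenever it is feasible on $T$, and sum its value over $u$. This shows that $\mathrm{LP}(T)$ has expected value at least $(1-2\delta)(1-6\epsilon)q\,\mathsf{Opt}$. ∎

### 6.4 Following the Plan: Proof of Lemma 6.3

We prove the inequality for each resource separately and drop the index $j$. For a dyadic interval $I=(l,r]$, let $\partial_I=W_r-W_l$. Put
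$$Q=\sum_I\partial_I^2,\qquad X=\sqrt{HQ},\qquad W^*=\max_{0\le t\le n}W_t.$$
Every prefix is a union of at most $H$ dyadic intervals, so $W^*\le1+X$.

**The charges of the sequence.** Telescoping, and using $\sum_I\partial_I=(H-1)(W_n-1)$, gives
$$\sum_t\mathrm{ch}_t(a_t)=W_n-1+\sum_{I=(l,r]}\Big(W_r-W_l-W_l\log\frac{W_r}{W_l}\Big).$$
The summand equals $\int_{W_l}^{W_r}(1-W_l/y)\,dy\ge\partial_I^2/(2W^*)$. Thus
$$\sum_t\mathrm{ch}_t(a_t)\ge W_n-1+\frac{X^2}{2H(1+X)}\ge W_n-1+\frac{X-1}{2H}.\tag{4}$$

**The charges of the distributions.** Let $\xi_t=b_t-c_t$. The hypothesis gives $b([n])+c([n])\le3\Lambda$ and $\xi(I)^2\le2\Delta(b(I)+c(I))$. Since $c_t\le\Delta$,
$$\sum_I\xi(I)^2\le H\sigma^2,\qquad\sum_t\mathbb E_{\nu_t}(a-c_t)^2\le b([n])+\Delta c([n])\le\sigma^2.$$
We have $|\zeta(a-c_t)|\le1$, so the inequality $e^x-1\le x+x^2$ yields
$$\sum_t\mathbb E_{\nu_t}\mathrm{ch}_t(a)\le\zeta\sum_tw_t\xi_t+HW^*\zeta^2\sigma^2,\qquad w_t=W_{t-1}+\sum_{(l,r]\ni t}(W_{t-1}-W_l).$$

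For a left child $I$ in the dyadic tree, let $I'$ be its right sibling. Decomposing $(0,t-1]$ and each $(l,t-1]$ into dyadic intervals gives
$$w_t=1+\sum_{I:\,t\in I'}k_I\partial_I,$$
where $k_I\le H$ is one plus the number of strict ancestors of $I'$. By Cauchy–Schwarz,
$$\sum_tw_t\xi_t=\xi([n])+\sum_Ik_I\partial_I\xi(I')\le\sqrt H\sigma\big(1+H\sqrt Q\big)\le H\sigma(1+X).$$
By the choice of $\zeta$, we get $\sum_t\mathbb E_{\nu_t}\mathrm{ch}_t(a)\le(1+X)/(2H)$. Subtracting this from (4) leaves at least $W_n-1-1/H\ge W_n-2$. ∎

## 7 Lower Bounds

For $p\le1/2$, Theorems 6.1 and 6.3 of [FSW26] give deterministic instances with budget, or optimal makespan, $\Theta(p^{-1}\epsilon^{-2}\log m)$ on which a given algorithm has relative error $\Omega(\epsilon)$ in expectation. They hold for $\epsilon\le10^{-3}$ and sufficiently large $m$. These instances belong to our model. Since $\kappa\le3\tau$ when $p>1/2$, it remains to show that the term $\tau$ is necessary.

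**Theorem 7.1.** *For every integer $\tau\ge1$, every $\epsilon\le10^{-3}$, and sufficiently large $m$, each of the two problems has an instance with the following properties. Its dependency graph is a disjoint union of $\tau$-cliques, and its budget or optimal makespan is $\Theta(\tau\epsilon^{-2}\log m)$. Every online algorithm has expected relative error $\Omega(\epsilon)$ on it, even if it knows $\mathcal P$.*

*Proof.* Requests arrive in independent *bursts* of $\tau$ identical copies. We measure all quantities in bursts, so an algorithm makes a fractional decision on each burst.

**Load balancing.** The proof of [FSW26, Theorem 6.2] gives a known i.i.d. distribution of unit jobs with average load $100\epsilon^{-2}\log m$ and expected integral optimum of the same order. On it, every fractional online algorithm has expected makespan at least $1+10^{-4}\epsilon$ times that optimum. Replace each job by a burst.

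**Resource allocation.** We use the hypercube instance of [FSW26], which builds on [DJSW19], with its values drawn afresh online. Let $z=\lfloor\log_2m\rfloor$, $k=\lceil1/\epsilon\rceil$, and $N=k^2$. The resources are the points of $\{0,1\}^z$, each with budget $zN$. Type $(i,b)$ uses one unit of every resource whose $i$th bit is $b$.

First, for each $i$, there are $k$ bursts of type $(i,1)$ and value $2$. Later, for each $i$, there are $N$ bursts of type $(i,0)$ and value $4$, and $2N$ bursts of type $(i,1)$ with independent uniform values in $\{1,3\}$. Let $X_i$ count those of value $3$.

Let $u_{i,b}$ be the accepted mass of type $(i,b)$, and let $x_i\in[0,k]$ be the accepted mass of value $2$. Feasibility means $\sum_i\max(u_{i,0},u_{i,1})\le zN$. For any $\lambda_i\in[0,4]$, it follows that $\sum_i(\lambda_iu_{i,1}+(4-\lambda_i)u_{i,0})\le4zN$. So the collected value is at most $4zN+\sum_iR_i$, where
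$$R_i=\lambda_iN+\sum_{\text{bursts of type }(i,1)}(\text{accepted mass})(\text{value}-\lambda_i).$$
In hindsight one can accept every burst of value $4$ and the best $N$ bursts of each type $(i,1)$. Let $O_i$ be the value of the latter. We choose $\lambda_i$ as follows.

| Case | $\lambda_i$ | Upper bound on $R_i$ | $O_i$ |
|---|---|---|---|
| $X_i\ge N$ | $3$ | $3N-x_i$ | $3N$ |
| $N-k<X_i<N$ | $2$ | $2N+X_i$ | $2N+X_i$ |
| $X_i\le N-k$ | $1$ | $N+2X_i+x_i$ | $N+2X_i+k$ |

The variable $X_i\sim\mathrm{Bin}(2N,1/2)$ is independent of $x_i$. By the central limit theorem, the first and last cases each have probability $\Omega(1)$. The expected loss is therefore $\Omega(zk)$. Since $\mathsf{Opt}\le7zN$, the relative loss is $\Omega(\epsilon)$. ∎

## Appendix A: Missing Proofs

### A.1 Standard Inequalities

All four lemmas use $e^x\le1+x+x^2$ for $|x|\le1$.

**Lemma A.1.** *Let $X_i\in[0,R]$ be adapted, with conditional means $\bar X_i$, and let $\eta\in(0,1]$. With probability at least $1-e^{-\eta x/R}$, every $k$ satisfies $\sum_{i\le k}(X_i-\bar X_i)\le\eta\sum_{i\le k}\bar X_i+x$. The same holds with $\bar X_i-X_i$ on the left.*

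*Proof.* For either sign, $\exp\big(\frac\eta R\sum_{i\le k}(\pm(X_i-\bar X_i)-\eta\bar X_i)\big)$ is a supermartingale. Apply Ville's maximal inequality. ∎

**Lemma A.2 (Hedge).** *If $|z_{i,j}|\le R$ and $y_{i+1,j}\propto y_{i,j}e^{\epsilon z_{i,j}/R}$, then every $j$ satisfies*
$$\sum_iz_{i,j}\le\sum_i\langle y_i,z_i+\epsilon|z_i|\rangle+\frac R\epsilon\log\frac1{y_{1,j}}.$$

*Proof.* The logarithm of the $i$th normalizing factor is at most $\frac\epsilon R\langle y_i,z_i+\epsilon|z_i|\rangle$. The final weight of $j$ is at most $1$. ∎

**Lemma A.3.** *Suppose $G$ is an $\epsilon$-approximate dependency graph. Let $X_t\in[0,1]$ be a function of $\gamma_t$ and independent private randomness $U_t$, and let $\mu=\sum_t\mathbb EX_t$. For every $u$ and $\eta\in(0,1]$,*
$$\Pr\Big[\sum_tX_t>(1+\eta)(1+\epsilon)\mu+\tau+x\ \Big|\ \gamma_u,U_u\Big]\le e^{-\eta x/\tau}.$$

*Proof.* The terms in $N[u]$ total at most $\tau$. Properly color the other indices with $\tau$ colors. Reveal one class sequentially. Each $X_t$ then has conditional mean at most $(1+\epsilon)\mathbb EX_t$. So the sum over a class $A$ has conditional moment generating function at $\eta$ at most $\exp\big(\eta(1+\eta)(1+\epsilon)\sum_{t\in A}\mathbb EX_t\big)$. Apply Hölder's inequality across the classes, and then Markov's inequality. ∎

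**Lemma A.4.** *(a) Suppose $X$ is a sum of variables split into classes. Suppose class $i$ consists of independent variables in $[0,R_i]$, and $\sum_iR_i\le R$. Then $(X,\mathbb EX)$ is $R$-concentrated, with $1$ in place of $e$.*

*(b) Taking conditional expectations of both coordinates preserves $R$-concentration.*

*(c) If $(X,\mu)$ is $R$-concentrated, $R\ge1$, and $\mu\le2n$, then $|\sqrt X-\sqrt\mu|=O\big(\sqrt{R\log(2n/\delta')}\big)$ with probability $1-\delta'$.*

*Proof.* (a) The sum $X_i$ over class $i$ satisfies $\mathbb E\exp(\eta(X_i-\mathbb EX_i)/R_i)\le\exp(\eta^2\mathbb EX_i/R_i)$. Apply Hölder's inequality with exponents $R/R_i$.

(b) The exponent is linear in $(X,\mu)$, so this is Jensen's inequality.

(c) Apply Markov's inequality for $\eta=\pm2^{-i}$ with $0\le i\le\log_2(4n)$. For some $x=O(R\log(2n/\delta'))$ with $x\ge1$, with probability $1-\delta'$ all these values satisfy $|X-\mu|\le|\eta|\mu+x/|\eta|$. If $\mu\le x$, take $\eta=1$ to get $|X-\mu|\le2x$. Otherwise take $\eta\in(\frac12\sqrt{x/\mu},\sqrt{x/\mu}]$ to get $|X-\mu|\le3\sqrt{x\mu}$. In both cases $|\sqrt X-\sqrt\mu|\le3\sqrt x$. ∎

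### A.2 Hidden Markov Models

Let $Z_1,\dots,Z_n$ be a finite, possibly time-inhomogeneous Markov chain. Suppose that, given the chain, the requests are independent and the law of $\gamma_t$ depends only on $t$ and $Z_t$. The chain has *uniform mixing time $k$* if each of its $k$-step kernels $Q$ satisfies $Q(x,y)\le2Q(x',y)$ for all $x,x',y$.

**Lemma A.5.** *Let $r=k\lceil\log_2(6/\epsilon)\rceil$. Joining distinct $t,u$ whenever $|t-u|<r$ gives an $\epsilon$-approximate dependency graph.*

*Proof.* Any two rows of a $k$-step kernel share half their mass. Applying the kernel to a function therefore halves its oscillation and does not decrease its minimum. It follows that an $ik$-step kernel satisfies $Q(x,y)\le(1+2^{1-i})Q(x',y)$. For $r$ steps this factor is at most $1+\epsilon/3$.

Condition on all states and requests at distance at least $r$ from $t$. The probability that $Z_t=y$ is proportional to $Q_{t-r,t}(Z_{t-r},y)\,Q_{t,t+r}(y,Z_{t+r})$. Near the left end, replace the first factor by $\Pr[Z_t=y]$. Near the right end, replace the second by $1$.

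The first factor is within a ratio $1+\epsilon/3$ of $\Pr[Z_t=y]$, and the second varies with $y$ by at most this ratio. So the conditional law of $Z_t$, and hence of $\gamma_t$, is within a ratio $(1+\epsilon/3)^2\le1+\epsilon$ of its marginal. ∎

## References

- [ACN24] B. Abélès, E. Clerico, G. Neu. Online-to-PAC generalization bounds under graph-mixing dependencies. arXiv:2410.08977.
- [AD15] S. Agrawal, N. Devanur. Fast algorithms for online stochastic convex programming. SODA 2015.
- [BKMSW23] S. Balseiro, R. Kumar, V. Mirrokni, B. Sivan, D. Wang. Robust budget pacing with a single sample. ICML 2023.
- [BLM23] S. Balseiro, H. Lu, V. Mirrokni. The best of many worlds: dual mirror descent for online allocation problems. *Operations Research*, 2023.
- [Bre96] L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- [CO21] Y. Cai, A. Oikonomou. On simple mechanisms for dependent items. arXiv:2106.10814.
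- [DJSW19] N. Devanur, K. Jain, B. Sivan, C. Wilkens. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. *JACM*, 2019.
- [FJW26] Y. Feng, J. Jiang, Y. Wang. Non-stationary online resource allocation: learning from a single sample. arXiv:2602.18114.
- [FS97] Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- [FSW26] M. Faw, S. Singla, Y. Wang. Online allocation using few samples. arXiv:2609.17343.
- [GGPS25] Z. Gao, E. Gergatsouli, K. Patton, S. Singla. Online combinatorial optimization with graphical dependencies. arXiv:2507.16031.
- [GM16] A. Gupta, M. Molinaro. How the experts algorithm can help solve LPs online. *Mathematics of Operations Research*, 2016.
- [GM26] A. Gupta, M. Molinaro. SODA 2026, as cited in [FSW26].
- [GSW25] R. Ghuge, S. Singla, Y. Wang. Single-sample and robust online resource allocation. STOC 2025; arXiv:2505.02963.
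- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- [Jan04] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 2004.
- [KRTV18] T. Kesselheim, K. Radke, A. Tönnis, B. Vöcking. Primal beats dual on online packing LPs in the random-order model. *SIAM Journal on Computing*, 2018.
- [LPS24] V. Livanos, K. Patton, S. Singla. Improved mechanisms and prophet inequalities for graphical dependencies. arXiv:2406.05077.
- [XSGYJ26] H. Xu, O. Shen, P. Glynn, Y. Ye, P. Jaillet. A single-sample polylogarithmic regret bound for nonstationary online linear programming. arXiv:2603.14673.
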